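\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{protocol}{Protocol}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Local Computation Bound for Byzantine-Resilient Cyclic Task Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central node allocates $p=\lambda n$ sub-tasks cyclically to $n$ workers, giving each sub-task to $s+u<n$ of them, and collects all their results. At most $s$ workers are Byzantine. Rajesh, Karamchandani and Prabhakaran gave a protocol that recovers every true result while computing at most $\min\{\lfloor (s+u+1)/(u+1/\lambda)\rfloor,\lfloor s/u\rfloor\}$ sub-tasks locally. We give a short, self-contained proof of this theorem for the same protocol, with its running count of undetected Byzantine workers made explicit. The proof counts the workers shared by the sub-tasks computed in the last stage. The same count shows that the protocol is optimal in local computations for every number $p\ge n$ of cyclically allocated sub-tasks.
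\end{abstract}

\section{Introduction}

Large computations are routinely split into sub-tasks and handed out to many workers \cite{mapreduce}. Some of these workers may be \textit{Byzantine} \cite{lamport}, that is, free to return anything at all. If up to $s$ of them are, a central node that relies on voting alone must give each sub-task to $2s+1$ workers. It can lower this replication to $s+u$, for any $u\ge1$, by performing a few sub-tasks itself. Such \textit{local computations} are costly, so one wants to know how many are needed.

This tradeoff was introduced for gradient coding by Hofmeister, Ma{\ss}ny, Yaakobi and Bitar \cite{hofmeister23,hofmeister25}, who showed that $\lfloor s/u\rfloor$ is the answer for fractional repetition allocations with many sub-tasks. General allocations were treated in \cite{jain,wuellner}, and \cite{wuellner} attains $\lfloor s/u\rfloor$ for every balanced one. Rajesh, Karamchandani and Prabhakaran \cite{rkp} considered the recovery of all the individual results. Their main theorem shows that a cyclic allocation can require fewer than $\lfloor s/u\rfloor$ local computations, and it matches their lower bound. We know of no proof of it other than theirs.

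The protocol of \cite{rkp} has a greedy phase followed by a ``logic-based'' phase. The original proof checks the second phase in six cases, argues that a symmetrization attack is its worst input, and compares the table left by the greedy phase with a cyclic allocation of smaller replication. We replace these three steps by one observation. In the second phase, the workers of an unsolved sub-task fall into three classes, whose sizes have upper bounds adding up to exactly $s+u$. All three bounds are therefore tight. It follows that every eliminated worker is allotted \textit{every} unsolved sub-task, so the cost of both phases can be read off from a single intersection in the original allocation. It also follows that a false majority determines the whole Byzantine set, which settles the six cases together.

The protocol, the lower bound, and the idea of charging $u+1$ eliminated workers to a local computation are from \cite{rkp}. So is the device of testing whether a majority could be the Byzantine set, which is used there case by case. Our contribution is the direct argument and its extension to all $p\ge n$. We make no optimality claim for non-cyclic allocations.

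Section~\ref{Sec:Setting} fixes the model, and Section~\ref{Sec:LB} recalls the lower bound. Section~\ref{Sec:FullC} states the protocol and proves the theorem. The Appendix matches our statement of the protocol with the one in \cite{rkp}.

\section{Problem Setting}
\label{Sec:Setting}

There are sub-tasks $T_1,\dots,T_p$ and $n$ workers, numbered modulo $n$. Sub-task $T_i$ is allotted to a set $N_i$ of $\rho=s+u$ workers, where $1\le u\le s$, and each of them reports a value for it. An unknown set $B$ of at most $s$ workers is malicious and may report arbitrary values. All other workers report true values. A local computation reveals the true value of one sub-task chosen by the central node. The node must output all $p$ true values, and $c$ denotes the number of local computations it makes.

In the \textit{cyclic allocation}, $\rho<n$ and $N_i$ is the arc
\[
N_i=\{i,i+1,\dots,i+\rho-1\}\pmod n .
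\]
When $p=\lambda n$ for a positive integer $\lambda$, each of the $n$ arcs carries $\lambda$ sub-tasks and the allocation is balanced. We then write
\[
k_\lambda^*=\left\lfloor\frac{\rho+1}{u+1/\lambda}\right\rfloor .
\]

\section{Local Computation Lower Bound}
\label{Sec:LB}

Let $k^*$ be the largest $k$ such that some $k$ sub-tasks have at least $uk$ workers in common. The following bound is \cite[Prop.~1]{rkp}, which adapts the symmetrization attack of \cite{hofmeister23}. We use it only to discuss tightness.

\begin{proposition}
\label{prop:lb}
Every correct protocol makes at least $\min\{k^*,\lfloor s/u\rfloor\}$ local computations in the worst case.
\end{proposition}

\begin{proof}
Let $k$ be this minimum. Take $k$ sub-tasks $T_i$ and $k$ disjoint $u$-sets $G_i$ of their common workers. Let $G_i$ report a common false value on $T_i$, all other reports being true. Unless $T_i$ is computed, it remains possible that $G_i$ is right and $B=N_i\setminus G_i$.
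\end{proof}

We need only one property of cyclic allocations. It also underlies \cite[Prop.~2]{rkp}.

\begin{proposition}
\label{prop:arcs}
If $t\ge1$ distinct arcs of length $\rho<n$ have a worker in common, then they have at most $\rho+1-t$ workers in common.
\end{proposition}

\begin{proof}
Cut the cycle at a common worker. The complements of the arcs become $t$ distinct intervals of length $n-\rho\ge1$ on a line. Taken from left to right, each has a new right endpoint, so together they cover at least $n-\rho+t-1$ workers.
\end{proof}

For $t\le\rho$, the arcs $N_1,\dots,N_t$ attain this bound. Hence $k^*=k_\lambda^*$ when $p=\lambda n$.

\begin{rem}
The condition $\rho<n$ is implicit in \cite[Fig.~1]{rkp} and cannot be dropped. For $n=p=4$, $s=3$ and $u=1$, Proposition~\ref{prop:lb} forces three local computations, whereas $k_1^*=2$.
\end{rem}

\section{Full Communication}
\label{Sec:FullC}

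\subsection{Full Communication Protocol}

The central node receives all reports. It keeps a set $E$ of \textit{eliminated} workers, initially empty, and the other workers are \textit{active}. It \textit{solves} a sub-task either by computing it locally or by accepting a reported value. In both cases it then eliminates every worker who reported a different value.

The \textit{leading value} of $T_i$ is a value reported by the largest number of active workers. Let $M_i$ be the set of active workers who report it, and let $D_i$ be the set of other active workers in $N_i$, the \textit{dissenters}. These sets are updated as $E$ grows. In this notation, the protocol of \cite{rkp} is as follows.

\begin{protocol}[\cite{rkp}]
\label{prot}
\leavevmode
\begin{enumerate}
\item On each sub-task, eliminate the supporters of any value that has fewer than $u$ active supporters. If some $|D_i|$ exceeds $u$, compute a sub-task with the largest $|D_i|$ and repeat this step.
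\item While one of the following rules applies to two unsolved sub-tasks $T_i,T_j$, apply it.
\begin{enumerate}
\item[(a)] If $M_i\ne M_j$ and $D_j\not\subseteq M_i$, accept the leading value of $T_i$.
\item[(b)] If $M_i=M_j$ and $D_i\ne D_j$, compute $T_i$.
\end{enumerate}
\item While an unsolved sub-task remains, compute one.
\end{enumerate}
At the end of step 1 and after each later action, repeat the following \emph{threshold rule} until it has no effect: accept the leading value of every unsolved $T_i$ with $|M_i|>s-|E|$.
\end{protocol}

All ties and choices may be resolved arbitrarily. The next statement is \cite[Thm.~1]{rkp}.

\begin{theorem}
\label{th:main}
On the cyclic allocation with $p=\lambda n$ and $\rho=s+u<n$, Protocol~\ref{prot} finds every true value, and
\[
c\le\min\{k_\lambda^*,\lfloor s/u\rfloor\}.
\]
\end{theorem}

We prove correctness in Section~\ref{ssec:logic} and the bound on $c$ in Section~\ref{ssec:proof}.

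\subsection{Logic-Based Phase}
\label{ssec:logic}

\begin{lemma}
\label{lem:tight}
Just before any action of step 2 or 3, every unsolved sub-task $T_i$ satisfies
\[
E\subseteq N_i,\qquad |M_i|=s-|E|,\qquad |D_i|=u .
\]
\end{lemma}

\begin{proof}
The size of $D_i$ is the minimum, over all values, of the number of active workers in $N_i$ who do not report that value. It never increases, so $|D_i|\le u$ after step 1. The threshold rule ensures $|M_i|\le s-|E|$. Thus
\[
s+u=|N_i\cap E|+|M_i|+|D_i|\le |E|+(s-|E|)+u,
\]
and equality holds term by term.
\end{proof}

\begin{lemma}
\label{lem:correct}
Protocol~\ref{prot} accepts only true values, and $E\subseteq B$ throughout.
\end{lemma}

\begin{proof}
Assume this holds so far. Then a true value has at least $u$ active supporters, and a false value has at most $|B\setminus E|\le s-|E|$. This justifies step 1 and the threshold rule.

It remains to check rule (a). By Lemma~\ref{lem:tight}, if the leading value of an unsolved $T_i$ is false, then $M_i=B\setminus E$. Any other unsolved $T_j$ then has $M_j=M_i$ if its leading value is false, and $D_j\subseteq M_i$ if its leading value is true. So rule (a) does not accept the leading value of $T_i$.
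\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{ssec:proof}

\begin{proof}
The protocol ends with all sub-tasks solved, and the values are true by Lemma~\ref{lem:correct}. Computing $T_i$ eliminates at least $|D_i|$ active workers, because the true value has at most $|M_i|$ active supporters. This is at least $u+1$ workers in step 1 and at least $u$ later, so $c\le\lfloor s/u\rfloor$.

A computation under rule (b) also leads to at least $u+1$ eliminations, unless it is the last of the run. Indeed, if the leading value of $T_i$ is false, then $|E|$ becomes $s$ and the threshold rule solves everything. If it is true, then $D_i$ is eliminated while $M_j=M_i$ stays intact. The threshold rule then solves $T_j$ and eliminates $D_j$, and $|D_i\cup D_j|\ge u+1$.

Suppose that steps 1 and 2 compute $l$ sub-tasks in total, and that step 3 computes $k$ sub-tasks, lying on $t$ distinct arcs. We claim that
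\begin{equation}
(u+1)l+uk\le\rho+1-t .
\label{eq:count}
\end{equation}
If $k=0$, then $t=0$, and the claim holds because the eliminations counted above give $(u+1)l-1\le s$.

If $k\ge1$, take all sets as they stand at the start of step 3, so that $|E|\ge(u+1)l$. Let $T_i,T_j$ be two of the $k$ sub-tasks. We have $(M_i,D_i)\ne(M_j,D_j)$. Otherwise, computing the earlier one would eliminate all of $M_i$ or all of $D_i$ and leave the later one with fewer than $u$ dissenters, contrary to Lemma~\ref{lem:tight}. Since rule (b) does not apply, $M_i\ne M_j$. Since rule (a) does not apply, $D_j\subseteq M_i$.

The $k$ sets of dissenters are therefore pairwise disjoint, and each lies in all $t$ arcs. The set $E$ is disjoint from them, and by Lemma~\ref{lem:tight} it too lies in all $t$ arcs. So the arcs share at least $|E|+uk\ge1$ workers, and Proposition~\ref{prop:arcs} gives \eqref{eq:count}.

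Finally, $t\ge k/\lambda$ and $\lambda\ge1$, so
\[
\Bigl(u+\frac1\lambda\Bigr)(l+k)\le(u+1)l+uk+t\le\rho+1 .
\]
Hence $c=l+k\le k_\lambda^*$.
\end{proof}

\subsection{Computation Performance for General $p$}

When $n$ does not divide $p$, the upper and lower bounds given in \cite{rkp} need not meet. Our derivation of \eqref{eq:count} did not use divisibility, and it closes this gap.

\begin{corollary}
On the cyclic allocation with $\rho=s+u<n$ and any $p\ge n$, Protocol~\ref{prot} finds every true value with $c\le\min\{k^*,\lfloor s/u\rfloor\}$. No protocol does better in the worst case.
\end{corollary}

\begin{proof}
In view of the proof above and Proposition~\ref{prop:lb}, only $c\le k^*$ remains, and we may assume $c\ge1$. By \eqref{eq:count}, $uc\le\rho+1-(t+l)$. So $1\le t+l\le\rho$, and the arcs $N_1,\dots,N_{t+l}$ share at least $uc$ workers. The arcs $N_1,\dots,N_n$ carry non-increasing, positive numbers of sub-tasks. Hence the first $t$ of them carry at least $k$ sub-tasks, and the next $l$ carry at least $l$. This gives $c$ sub-tasks with at least $uc$ common workers.
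\end{proof}

\appendix

This appendix explains why Protocol~\ref{prot} is the protocol of \cite{rkp}. The proofs above do not use it.

\subsection{Correspondence with the Original Description}

Our step 1 is the greedy phase of \cite[Protocol~1]{rkp}. Our steps 2 and 3 are the two loops of its logic-based subroutine, where $D_i$ and $M_i$ are called $W^{(i)}$ and $\bar W^{(i)}$. The first loop skips pairs with $(M_i,D_i)=(M_j,D_j)$. It acts on any other pair unless $D_j\subseteq M_i$ and $D_i\subseteq M_j$. It therefore acts on exactly the pairs to which rule (a) or (b) applies in some order. The six cases listed in \cite[App.~D]{rkp} divide as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Cases in \cite{rkp} & Action on $T_i$ & Rule\\
\hline
1, 2(b), 3(a), 3(b)(ii) & accept leading value & (a)\\
2(a), 3(b)(i) & compute locally & (b)\\
\hline
\end{tabular}
\end{center}

In all cases but 3(a), \cite{rkp} solves $T_j$ along with $T_i$. Our threshold rule does the same. In these cases $D_i\not\subseteq M_j$, so solving $T_i$ either makes $|E|=s$ or eliminates a worker outside $M_j$, which puts $M_j$ above the threshold.

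A single pass over the pairs, as in \cite{rkp}, completes step 2. Indeed, if leading values are retained in ties, Lemma~\ref{lem:tight} shows that $D_i$ and $E\cup M_i$ do not change while $T_i$ is unsolved. So a pair that triggers no rule will not trigger one later.

\subsection{Counting the Undetected Malicious Workers}

The threshold rule appears in \cite[Sec.~IV-C]{rkp}, where a value is accepted if its supporters outnumber the malicious workers that can remain. We take that number to be the running count $s-|E|$, as \cite{wuellner} also does. The analysis in \cite{rkp} estimates it by $s-(u+1)l$ after $l$ greedy computations.

The theorem would fail if the rule itself used this estimate. Take $n=p=10$, $s=8$ and $u=1$, so that $k_1^*=5$, and renumber the sub-tasks so that $T_i$ omits worker $i$. Let workers $1,2,3$ report a common false value on $T_{10}$, and let worker $5+i$ lie on $T_i$ for $i=1,\dots,5$. After the greedy computation of $T_{10}$, we have $|M_i|\le6=s-(u+1)$ for $i\le5$, and neither rule of step 2 applies. With the estimate as threshold, five more computations would follow, making six in all.

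\end{document}
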